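# Straight-Line LapSum: Exact Top-$k$ in Linear Size Without Branching

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax is a fixed formula. It takes $\mathcal O(n)$ operations, it never branches, and every intermediate value is continuous in the scores. For top-$k$, linear-time solvers move data according to comparisons, while selection networks have fixed wiring but need $\Omega(n\log n)$ comparators at the median. We show that top-$k$ can have all three properties of softmax. The $k$-th largest of $n$ real numbers is computed exactly, on every input, by a fixed circuit of $\mathcal O(n)$ weighted sums, maxima and harmonic means, with polylogarithmic depth. With the usual elementary functions added, the same holds for the exact-budget LapSum mask and its backward pass at every temperature. The main tool is a continuous, linear-size compaction of sparse lists on a tower of expander lifts. We also prove that the elementwise-and-sum architecture of softmax cannot achieve this: any soft top-$k$ of that form needs at least $\sqrt{2\min(k,n-k)}-1$ passes over the scores.

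## 1 Introduction

Expert routing, token pruning and sparse attention keep $k$ of $n$ scored candidates, and they are often trained through a soft version of this choice. LapSum (Struski et al., 2025) provides one whose total mass is exactly $k$. For scores $r\in\mathbb R^n$ and temperature $t>0$, it sets

$$
p_i=\sigma\!\left(\frac{r_i-b}{t}\right),\qquad \sum_{i=1}^n p_i=k, \tag{1}
$$

where $\sigma$ is the Laplace CDF. The expensive step is finding the threshold $b$.

Antczak et al. (2026) ask for this operator to be cheap enough to use as a basic GPU primitive. Their Fast LapSum samples a bracket for $b$, certifies it, and sorts the scores inside. Its analyzed variant takes expected linear time under four hypotheses, with retries and a full sort in reserve. Deterministic pruning would give worst-case linear time, but it too compares scores and then moves the survivors. The underlying question is whether top-$k$ has what softmax has: a single continuous formula of linear size.

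The obstacle is that a continuous circuit cannot produce the outcome of a comparison. A steep sigmoid fails near ties, and the scores may be nearly tied at many different scales at once. Comparator networks avoid this problem, but they provably lose a logarithmic factor.

We remove that factor. Our results are as follows.

- **Exact selection in linear size.** A circuit of $\mathcal O(n)$ globally Lipschitz gates returns the $k$-th largest score for every $r\in\mathbb R^n$, ties included (Theorem 1). The size is optimal up to a constant.
- **Exact LapSum in linear size.** The threshold, the mask and the backward pass have circuits of size $\mathcal O(n)$. They use no sampling, iteration or assumption on the scores (Theorem 2).
- **A lower bound for the softmax architecture.** Programs made of elementwise formulas and global sums need $\Omega(n^{3/2})$ work at the median, for every soft top-$k$ operator (Theorem 3).

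## 2 Related Work

**Differentiable Top-$k$.** Existing operators use repeated softmax (Xie & Ermon, 2019), Sinkhorn iterations (Xie et al., 2020), isotonic optimization (Sander et al., 2023) or dynamic programming (Ahmed et al., 2023; Vivier-Ardisson et al., 2026). DFTopK (Zhu et al., 2025) calls a hard selection routine and relaxes the budget. Fast LapSum and Prof-K (Dziarmaga et al., 2026) sample in the manner of Floyd & Rivest (1975). Petersen et al. (2022) smooth the gates of a selection network.

**Selection with Fixed Wiring.** A comparator network that selects the top $k$ needs $(n-k)\lceil\log_2(k+1)\rceil$ comparators (Alekseev, 1969), and $\mathcal O(n\log n)$ suffice (Ajtai et al., 1983). The latter is the best published size we know for an exact median with continuous gates. Dutta et al. (2026) give linear-width ReLU networks that approximate the median on random inputs. When comparison bits are available, expanders give linear or nearly linear oblivious compaction (Pippenger, 1996; Asharov et al., 2020, 2021). This last line of work is the closest to our construction, but its routing is discontinuous in the input.

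**Ideas Used Here.** Our recursion is prune-and-search (Blum et al., 1973; Brucker, 1984). Placing items on the edges of an expander follows the compaction literature, and protecting nearly overloaded vertices resembles the online routing of Feldman et al. (1988). We also use merge-and-round quantile summaries (Munro & Paterson, 1980), nonadaptive conflict resolution (Komlós & Greenberg, 1985), and the quadratic interval root of LapSum. The new ingredients are records that can be split continuously without changing any count, and a routing potential that handles all scales in linear size.

## 3 Background: LapSum and Branch-Free Circuits

Write $r_{(1)}\ge\dots\ge r_{(n)}$ for the sorted scores. The Laplace CDF is $\sigma(u)=\frac12e^{u}$ for $u\le0$ and $\sigma(u)=1-\frac12e^{-u}$ for $u>0$. Given $b$, the vector–Jacobian product of Struski et al. (2025) is

$$
(\nabla_rp)^\top v=f\odot\Big(v-\frac{\langle v,f\rangle}{\sum_jf_j}\Big),\qquad f_i=\frac1{2t}e^{-|r_i-b|/t}. \tag{2}
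$$

A *circuit* is an acyclic network of real-valued gates, each with at most two inputs. Its wiring and constants may depend on $n$ and $k$, but not on the scores. The *basic gates* are

$$
\alpha x+\beta y,\qquad \max(x,y),\qquad x\parallel y=\frac{x_+y_+}{x_++y_+},
$$

where $\alpha,\beta$ are constants and $x_+=\max(x,0)$. The third gate is half the harmonic mean, with value $0$ when $x_+=y_+=0$. All three gates are Lipschitz on $\mathbb R^2$, so no combination of them yields a step function.

Write $\operatorname{clip}(x,l,h)=\min(\max(x,l),h)$. For $0\le x\le z$ we have $x^2/z=x-\big(x\parallel(z-x)\big)$. By scaling and polarization, $\mathcal O(1)$ basic gates therefore compute

$$
xy/z\qquad\text{whenever } |x|,|y|\le\Lambda z, \tag{3}
$$

where $\Lambda$ is any bound fixed in advance. The value is $0$ when $z=0$.

**Theorem 1 (Selection).** *For all $1\le k\le n$, there is a circuit of $\mathcal O(n)$ basic gates and depth $\mathcal O(\log^3n)$ that outputs $r_{(k)}$ for every $r\in\mathbb R^n$.*

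**Theorem 2 (LapSum).** *Allow also constants, products, $\exp$, and the functions $1/x$, $\ln x$, $\sqrt x$ applied only to strictly positive arguments. For all integers $1\le k<n$, there is a circuit of size $\mathcal O(n)$ and depth $\mathcal O(\log^3n)$ that computes $b$, $p$ and (2) exactly, for every $r,v\in\mathbb R^n$ and $t>0$. Every wire is a locally Lipschitz function of the inputs.*

The implied constants are absolute. Theorem 1 also gives the DFTopK threshold $\frac12(r_{(k)}+r_{(k+1)})$.

The gates in Theorem 1 can be smoothed, as in differentiable sorting networks. Write $\max(x,y)=y+(x-y)_+$ and replace each $x_+$ by $\eta\ln(1+e^{x/\eta})$. Every gate changes uniformly by $\mathcal O(\eta)$, and the original gates are Lipschitz. Hence a real-analytic circuit approximates $r_{(k)}$ uniformly on $\mathbb R^n$ to any accuracy, with size $\mathcal O(n)$ independent of that accuracy.

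## 4 Straight-Line LapSum: Pruning Without Comparisons

The circuit repeatedly narrows an interval around the threshold and shortens the list that describes the scores in it. This section states the three steps and derives Theorem 1. Appendices A–C prove the steps, and Appendix D proves Theorem 2.

### 4.1 Exact Counts from Continuous Records

A *window* is an interval of the score axis, of length $\gamma\ge0$, with one endpoint chosen as origin. Let $\zeta_i$ be the signed coordinate of $r_i$, measured from the origin towards the other endpoint. This direction is fixed by the wiring. Put

$$
C(\theta)=\#\{i:\zeta_i>\theta\}.
$$

A *record* is a triple $(w,z,y)\ge0$, called its *presence*, *key* and *mass*. It is either $(0,0,0)$, or it has an *owner* $i$ with $\zeta_i>0$ such that

$$
z=\min(\zeta_i,w),\qquad y\le z,\qquad y>0\ \Rightarrow\ w\ge2\zeta_i. \tag{4}
$$

Owners appear only in the analysis. Condition (4) lets a record fade out continuously: its mass must reach zero before its key becomes wrong. Moreover, $w>z$ certifies that the key is correct.

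A *summary* of the window consists of $N$ records and one number $\kappa\gamma$ such that

$$
C(\theta)=\kappa+\sum_{\text{records with }y>0}\frac yz\,\mathbf 1[z>\theta]\qquad(0\le\theta<\gamma). \tag{5}
$$

The number $\kappa\gamma$ is $0$ when $\gamma=0$. We call $N$ the *size*. The summary has *multiplicity* $m$ if no score owns more than $m$ nonzero records. Every window has a trivial summary of size $n$ and multiplicity $1$, with records $(\zeta_i)_+\cdot(2,1,1)$ and $\kappa=0$.

The circuit never forms $\kappa$ or $y/z$, which can be discontinuous. It can, however, integrate against $C$. If $G(0)=0$ and $G$ has a known Lipschitz bound, then for $0\le\theta\le\gamma$,

$$
\int_0^\theta G'(s)C(s)\,ds=\frac{(\kappa\gamma)\,G(\theta)}{\gamma}+\sum_{\text{records}}\frac{y\,G(\min(z,\theta))}{z}. \tag{6}
$$

Since $|\kappa|\le n+N$, every term has the form (3).

### 4.2 Continuous Bracketing: Narrowing the Window

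Let $\mu$ be the coordinate of $r_{(k)}$, and let $\bar\mu=\operatorname{clip}(\mu,0,\gamma)$. Thus $\mu$ is the $k'$-th largest $\zeta_i$, where $k'$ is $k$ or $n+1-k$ according to the direction.

**Lemma 1 (Bracketing).** *For each integer $R\ge1$, a circuit of $\mathcal O(NR^2)$ basic gates and depth $\mathcal O(\log^2(2NR))$ maps a summary of size $N$ to numbers $0\le a_L\le\bar\mu\le a_R\le\gamma$ such that at most $34N/R$ scores lie in $(a_L,a_R)$.*

**Lemma 2 (Restriction).** *Take a summary of size $N$ and multiplicity $m$, and numbers $0\le a_L\le a_R\le\gamma$. Regard the two halves of $[a_L,a_R]$ as windows with origins $a_L$ and $a_R$. A circuit of $\mathcal O(N)$ basic gates and depth $\mathcal O(\log 2N)$ computes a summary of size $N$ and multiplicity $m$ for each half. All their nonzero records are owned by scores in $(a_L,a_R)$.*

Each half uses the other as room in which records can fade out. The circuit processes both halves, so it never has to choose between them.

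### 4.3 Compaction on a Tower of Expanders

After restriction most records are zero, but the circuit cannot tell which ones. The central step shortens the list anyway.

**Lemma 3 (Compaction).** *There are absolute constants $\delta>0$ and $P\ge1$ with the following property. For $N\ge1/\delta$, a circuit of $\mathcal O(N)$ basic gates and depth $\mathcal O(\log^2N)$ maps every summary of size $N$ and multiplicity $m$ with at most $\delta N$ nonzero records to a summary of the same window, of size at most $N/(4P^2)$ and multiplicity $Pm$.*

We put the records on the edges of an expander and send each one towards the endpoint of lower potential. If the two potentials are comparable, the record is split between the endpoints. The potential must give every vertex few neighbours of comparable or higher potential.

Computing such a potential by local updates would take logarithmically many rounds over the whole graph. We instead run each round on a smaller quotient of the graph, so the costs form a geometric series. Rounding errors are made summable across the rounds, and all level sets of the input are processed simultaneously.

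### 4.4 Assembling the Circuit

*Proof of Theorem 1.* Start from the window $[\min_ir_i,\max_ir_i]$ and its trivial summary. A node at depth $j$ of the recursion receives a summary of size $N_j\le n/(4P^2)^j$ and multiplicity $P^j$, and it must return its own $\bar\mu$. The sizes $N_j$ depend only on $n$.

The node applies Lemma 1 with $R=\lceil34P^j/\delta\rceil$. At most $\delta N_j/P^j$ scores then lie in $(a_L,a_R)$.

If $\delta N_j/P^j<1$, the node is a leaf. Here $C$ is a constant integer on $[a_L,a_R)$. Since $C(\theta)\ge k'$ exactly when $\theta<\mu$,

$$
\bar\mu=a_L+\operatorname{clip}\Big(\int_{a_L}^{a_R}\big(C(\theta)-k'+1\big)\,d\theta,\ 0,\ a_R-a_L\Big).
$$

This is computed by (6).

Otherwise $N_j\ge1/\delta$, and each summary from Lemma 2 has at most $\delta N_j$ nonzero records. Compact both by Lemma 3 and pass them to two children. With $h=(a_R-a_L)/2$, the children return $\mu_1=\operatorname{clip}(\mu-a_L,0,h)$ and $\mu_2=\operatorname{clip}(a_R-\mu,0,h)$. The node outputs

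$$
a_L+\mu_1+h-\mu_2=\operatorname{clip}(\mu,a_L,a_R)=\bar\mu .
$$

At the root, $r_{(k)}=\min_ir_i+\bar\mu$. The total size is

$$
\sum_j2^j\,\mathcal O(N_jP^{2j})=\sum_j\mathcal O(n2^{-j})=\mathcal O(n).
$$

There are $\mathcal O(\log n)$ levels, each of depth $\mathcal O(\log^2n)$. ∎

## 5 Lower Bound: Global Sums Are Not Enough

Softmax needs no expander, because it applies one elementwise map and takes one sum. We show that top-$k$ has no comparable formula.

A *pooling program* with $J$ passes computes

$$
s_j=\sum_{i=1}^n\phi_j(r_i;s_1,\dots,s_{j-1})\quad(1\le j\le J),\qquad p_i=\psi(r_i;s_1,\dots,s_J).
$$

Each $\phi_j$ is a finite formula in arithmetic operations, $\exp$, $\ln$ and comparisons. It may depend on $n$ and $k$, and $\psi$ is arbitrary. Bisection, Newton iterations and repeated softmax, run for a fixed number of steps, have this form. Wagstaff et al. (2019) studied the related question of representing set functions by nonadaptive sums.

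Call the program a *soft top-$k$* if, for some $\Delta>0$ and all $r\in\mathbb R^n$:

- $p_i>\frac12$ whenever at most $k$ scores exceed $r_i-\Delta$;
- $p_i<\frac12$ whenever at least $k$ scores exceed $r_i+\Delta$.

This requires neither continuity nor an exact budget. By (10) below, the LapSum mask satisfies both conditions for any $\Delta>2t\ln n$.

**Theorem 3 (Pooling).** *Every soft top-$k$ pooling program satisfies $J(J+1)/2\ge\min(k,n-k)$.*

The proof is in Appendix E.

## 6 Conclusion

Linear-time selection does not require branching on comparisons. Both the hard threshold and the exact-budget LapSum mask are continuous straight-line formulas of linear size. The logarithmic loss of selection networks, and the polynomial loss of pooling programs, come from those two architectures.

### 6.1 Limitations

The results are stated in exact real arithmetic, and the expander constants are very large. We claim no practical speedup or floating-point stability. The harmonic-mean gate is not piecewise linear, and we do not know whether ReLU gates alone achieve linear size. Theorem 3 concerns deterministic programs on an unbounded score range, and it may not be tight.

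## Appendix

## A Proof of the Bracketing Lemma

**Staircases.** A *staircase* with step $\eta$ and height $Q$ is a function $f(\theta)=\eta\,\#\{i:\tau_i>\theta\}$ on $\theta\ge0$. It is stored as the numbers $\tau_1\ge\dots\ge\tau_Q\ge0$. We use four operations.

- The sum of two staircases with the same step has thresholds $\max_{i+j=m}\min(\tau_i,\tau'_j)$, where $\tau_0=\tau_0'=\infty$. This takes $\mathcal O(Q^2)$ gates and depth $\mathcal O(\log 2Q)$.
- Their pointwise maximum has thresholds $\max(\tau_i,\tau_i')$.
- Composing with a fixed nondecreasing map that fixes $0$ and takes values in multiples of a new step only copies or discards thresholds. Rounding down is an example.
- The integral $\int_0^\infty f$ equals $\eta\sum_i\tau_i$.

**Pivots.** Put $\epsilon=N/R$. We first compute $\gamma\ge q_1\ge\dots\ge q_R\ge0$ such that

$$
\big|C(\theta)-\kappa-\epsilon\,\#\{i:q_i>\theta\}\big|\le8\epsilon\qquad(0\le\theta<\gamma). \tag{7}
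$$

Give each record the staircase with step $1/R$ and thresholds $\operatorname{clip}(Ry-iz,0,z)$ for $0\le i<R$. For $\theta<z$, between $\lfloor Ry/z\rfloor$ and $\lceil Ry/z\rceil$ thresholds exceed $\theta$. For $\theta\ge z$, none does. So the staircase is within $1/R$ of the record's term in (5), and the total error is at most $\epsilon$.

Add these staircases along a complete binary tree with fewer than $2N$ leaves. At height $l$, round down to a multiple of $(3/2)^l/R$. The staircases there have height at most $R(4/3)^l$, so the total cost is

$$
\sum_l\mathcal O\big(N2^{-l}R^2(16/9)^l\big)=\mathcal O(NR^2).
$$

The total rounding error is at most $\sum_{l\ge1}2N(3/4)^l/R=6\epsilon$. The root is bounded by $N$. Round it down to a multiple of $\epsilon$ and cap its thresholds at $\gamma$. This gives (7) within the stated depth.

By (7), an open subinterval of the window containing at most $m$ pivots, counted with multiplicity, contains at most $(m+16)\epsilon$ scores.

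**The bracket.** Let $u_i=i+(\kappa-k')/\epsilon$. The product $\gamma u_i$ is linear in the available numbers $\gamma$ and $\kappa\gamma$. Set

$$
a_L=\max_i\operatorname{clip}\big(\gamma(u_i-8),0,q_i\big),\qquad
a_R=\min_i\operatorname{clip}\big(\gamma(u_i+9),q_i,\gamma\big).
$$

Both vanish if $\gamma=0$, so assume $\gamma>0$.

A term of $a_L$ is positive only if $u_i>8$. In that case (7) gives $C(\theta)\ge k'$ for $0\le\theta<q_i$, so $q_i\le\bar\mu$. A term of $a_R$ is below $\gamma$ only if $u_i<-8$ and $q_i<\gamma$. In that case (7) gives $C(q_i)<k'$, so $q_i\ge\bar\mu$. Hence $a_L\le\bar\mu\le a_R$.

Finally, $u_i\ge9$ implies $a_L\ge q_i$, and $u_i\le-9$ implies $a_R\le q_i$. At most $18$ pivots therefore lie in $(a_L,a_R)$, and so at most $34\epsilon$ scores do. ∎

## B Proof of the Restriction Lemma

Let $h=(a_R-a_L)/2$. For a record $(w,z,y)$, put $x=(z-a_L)_+$ for the first half and $x=(a_R-z)_+$ for the second. Define

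$$
\tilde x=\min(x,\,3h-2x)_+,\qquad w'=\min\big(2x,\ 6(2h-x),\ 6(w-z)\big)_+,
$$

$$
z'=\min(x,w'),\qquad y'=y\tilde x/z .
$$

If $\tilde x>0$, then $0<x<3h/2$ and $x\le3z$. The last inequality is clear in the first half. In the second it follows from $z=a_R-x>h/2$. Thus $y'$ has the form (3).

**The new triples are records.** Suppose $w'>0$. Then $w>z$, so $z$ is the true coordinate of the owner. Also $0<x<2h$, so the owner lies in $(a_L,a_R)$ and $x$ is its new coordinate.

Suppose $y'>0$. Then $y>0$, so $w-z\ge z\ge x/3$. Also $x<3h/2$, so $6(2h-x)\ge2x$. Hence $w'=2x$ and $z'=x\ge y'$. This proves (4) and the claims about owners and multiplicity.

**The count is preserved.** The new count function $C^{\rm new}(\theta)$ equals $C(a_L+\theta)$ in the first half. In the second half it equals $n-C(a_R-\theta)$ almost everywhere. In both cases (5) gives

$$
C^{\rm new}(\theta)=\text{constant}+\sum_{y>0}\frac yz\,\mathbf 1[x>\theta]\qquad\text{a.e. on }(0,h).
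$$

If $x\le h$, the new record contributes exactly the corresponding term. If $x>h$, both that term and the new contribution are constant on $(0,h)$. So (5) holds for the new records with some constant $\kappa'$. By right continuity it holds on all of $[0,h)$.

Integrating gives the remaining number:

$$
\kappa'h=\int_0^hC^{\rm new}-\sum\frac{y'\min(z',h)}{z'} .
$$

It is computed by (6) and (3). ∎

## C The Compaction Circuit: Potential, Splitting, and Packing

Fix a sufficiently large power of two $K$, and put

$$
D=K^6,\qquad B=8K^2,\qquad \delta_0=\frac1{B(D+1)}.
$$

Gate counts in this appendix hide factors depending on $K$.

We use the following theorem of Bilu & Linial (2006): every $D$-regular graph has a two-fold covering graph whose new adjacency eigenvalues have absolute value $\mathcal O(\sqrt{D\log^3D})$. Starting from the complete graph on $D+1$ vertices, this gives a tower of $D$-regular graphs on $(D+1)2^m$ vertices, each covering the previous one.

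Let $A$ denote averaging over neighbours. On every graph of the tower, the norm of $A$ on mean-zero functions is at most $\lambda=\mathcal O(K^{-3}\log^{3/2}K)$. For large $K$,

$$
2K\lambda\sqrt B\le\tfrac12. \tag{8}
$$

### C.1 A Potential in Linear Size

**Proposition 1.** *Let $G$ be a graph of the tower, with vertex set $V$. A circuit of $\mathcal O(|V|)$ linear and max gates and depth $\mathcal O(\log^2|V|)$ maps every $x\in\mathbb R_{\ge0}^V$ with at most $\delta_0|V|$ nonzero entries to a vector $g\ge x$ such that*

$$
\#\{v\sim u:\ g_v>g_u/2\}\le 8D/K\qquad\text{for every }u\in V.
$$

*Pro of.* Put $G_0=G$. Obtain $G_{l+1}$ from $G_l$ by descending $\log_2B$ steps in the tower. Stop at the first $G_L$ with fewer than $B(D+1)$ vertices.

We identify a function on $G_l$ with its pullback to $G_0$. This identification commutes with $A$ and preserves the root-mean-square norm $\|\cdot\|$. Write $\lfloor\cdot\rfloor_l$ for rounding down to a multiple of $2^{-l}$.

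**Upward pass.** For each $\theta\ge0$, define functions $f_l$ on $G_l$ by

$$
f_0(u)=\mathbf 1[x_u>\theta],\qquad f_{l+1}(U)=\max_{u\in U}\big\lfloor K\,Af_l(u)\big\rfloor_{l+1}.
$$

The maximum runs over the $B$ vertices of $G_l$ that cover $U$.

We claim that $\|f_l\|\le2^{-l}\sqrt{\delta_0}$. This holds for $l=0$. If it holds for $l$, the mean $\bar f_l$ satisfies $K\bar f_l\le2^{-l-2}$, which is half the next rounding step. Consequently

$$
\lfloor KAf_l\rfloor_{l+1}\le2K\,|Af_l-\bar f_l| .
$$

Taking maxima over fibres multiplies the norm by at most $\sqrt B$. So (8) gives $\|f_{l+1}\|\le\frac12\|f_l\|$, proving the claim.

Since $G_L$ has fewer than $1/\delta_0$ vertices, $\max f_L<2^{-L}$, and hence $f_L=0$. The sum $S=\sum_lf_l$ therefore satisfies

$$
KAS\le\sum_{l<L}\big(f_{l+1}+2^{-l-1}\big)\le S+1 .
$$

**Downward pass.** Put $F_L=0$ and

$$
H_l=\min(F_l,1),\qquad F_l=f_l+F_{l+1}-\big(H_{l+1}-\lfloor H_{l+1}\rfloor_l\big).
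$$

Considering separately $F_{l+1}\ge1$ and $F_{l+1}<1$ shows that

$$
H_l=\min\big(1,\ f_l+\lfloor H_{l+1}\rfloor_l\big).
$$

Thus $H_l$ is a multiple of $2^{-l}$, and the term subtracted at level $l$ is at most $2^{-l-1}$. Also, $F_l$ is a nondecreasing function of $f_l$ and $F_{l+1}$, so it is nonincreasing in $\theta$.

For $F=F_0$ we obtain $S-1\le F\le S$ and $H_0\in\{0,1\}$. Hence

$$
F\ge f_0,\qquad F\in\{0\}\cup[1,\infty),\qquad KAF\le F+2. \tag{9}
$$

Define $g_u=\int_0^\infty F(u)\,d\theta$. Then $g\ge x$.

**The neighbour bound.** Fix $u$. Call a neighbour $v$ *exceptional* if $F(v)>0$ at some $\theta$ where $F(u)=0$. At any such $\theta$, (9) allows at most $2D/K$ neighbours with $F(v)>0$. These sets of neighbours are nested in $\theta$, so there are at most $2D/K$ exceptional neighbours in total.

The sum of $F(v)$ over the other neighbours is $0$ when $F(u)=0$. By (9), it is at most $3(D/K)F(u)$ when $F(u)\ge1$. Integrating over $\theta$, their values $g_v$ sum to at most $3(D/K)g_u$. At most $6D/K$ of them can exceed $g_u/2$.

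**Cost.** We have $f_l\le K^l$. At each vertex of $G_l$, both $f_l$ and $H_l$ are therefore staircases of height at most $(2K)^l$. Their recurrences use only the operations of Appendix A. The integrals of $F_l$ follow linearly from the integrals of these staircases, so $F_l$ itself is never stored.

Level $l$ costs $\mathcal O\big(|V|B^{-l}(2K)^{2l}\big)=\mathcal O(|V|2^{-l})$ gates and has depth $\mathcal O(l+1)$. Summing over $l$ finishes the proof. ∎

### C.2 Splitting a Record

Take a record $(w,z,y)$ and two *bids* $\beta_1,\beta_2\ge0$ with $\max(\beta_1,\beta_2)\ge w$. With $s=4(\beta_1-\beta_2)$, define two copies by

$$
w_1=\operatorname{clip}(w+s,0,w),\qquad w_2=\operatorname{clip}(2w-s,0,w),\qquad z_i=\min(z,w_i),
$$

$$
y_1=y\operatorname{clip}(s,0,w)/w,\qquad y_2=y-y_1 .
$$

This takes $\mathcal O(1)$ basic gates.

If $y_1>0$, then $s>0$ and $w_1=w$. If $y_2>0$, then $s<w$ and $w_2=w$. So a copy with positive mass keeps the original presence and key. Both copies satisfy (4) with the original owner, and their terms in (5) add up to the original term.

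Moreover, **a copy is zero whenever the other bid is at least twice its own.** Indeed, $\beta_2\ge2\beta_1$ gives $s\le-2w$, and $\beta_1\ge2\beta_2$ gives $s\ge2w$.

### C.3 Proof of the Compaction Lemma

Put $\delta=\min(\delta_0/K,\ D^{-2})$. Choose the smallest graph of the tower with at least $N$ edges. It has fewer than $2N$ edges, so $2N/D\le|V|<4N/D$. Place one record on each edge, padding with zeros.

**From edges to vertices.** Let $x_u$ be twice the $(D/K+1)$-th largest presence on the edges at $u$. This takes a constant-size sorting network. The number of nonzero entries of $x$ is at most $2\delta NK/D\le\delta_0|V|$, so Proposition 1 supplies a potential $g$.

Split the record on each edge $e=uv$. The copy for $u$ bids $\max(w_e,g_v)$, and the copy for $v$ bids $\max(w_e,g_u)$. The copy for $u$ can be nonzero only if $2w_e>g_u$ or $2g_v>g_u$. At most $D/K$ edges satisfy the first condition, and at most $8D/K$ satisfy the second. Each vertex thus holds $D$ copies, of which at most $T=9D/K$ are nonzero.

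**A fixed family of hash maps.** There are $d=4\log_2(4D)$ maps from $\{1,\dots,D\}$ to $\{1,\dots,32T\}$ with the following property. For every set of at most $T$ positions, one of the maps isolates at least half of the set. Here a member is *isolated* if no other member has the same image.

To see this, choose the maps independently and uniformly, and fix a set of size $s\le T$. If more than $s/2$ members are not isolated, then more than $s/4$ land in a cell occupied by an earlier member. This has probability at most $2^s32^{-s/4}=2^{-s/4}$. All $d$ maps fail with probability at most $(4D)^{-s}$. The union bound over all sets is at most $\sum_{s\ge1}4^{-s}<1$.

**Packing at a vertex.** In one round, group the $D$ positions into cells using one hash map. Split each record into a sent copy and a kept copy. The sent copy bids $w$. The kept copy bids twice the largest presence among the other records in the cell, or $0$ if there are none.

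Only a strict maximizer of presence can send a nonzero copy. The coordinatewise sum of the copies sent from a cell is therefore a single valid record, and we output it. The kept copies enter the next round. A record that is the only nonzero one in its cell keeps a zero copy.

Zero records stay zero. Hence one pass through all $d$ maps at least halves the number of nonzero kept records. After $1+\lfloor\log_2T\rfloor$ passes none remains, so the outputs satisfy (5) with the same $\kappa$.

**Counting.** Let $P=2d(1+\lfloor\log_2T\rfloor)=\mathcal O(\log^2K)$. Each input record has two copies, and each of these sends at most one nonzero output per round. The multiplicity therefore grows by a factor of at most $P$. The number of outputs is

$$
|V|\cdot32T\cdot\frac P2\le\frac{576\,P}{K}\,N\le\frac N{4P^2}
$$

for large $K$. Apart from the potential, each vertex uses constant size and depth. ∎

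## D Exact LapSum Inside a Window

We prove Theorem 2. Dividing the scores by $t$, we may assume $t=1$.

**The initial window.** Use Theorem 1 to compute

$$
c=\tfrac12(r_{(k)}+r_{(k+1)}),\qquad d=\tfrac12(r_{(k)}-r_{(k+1)}).
$$

At the trial threshold $c+\ln n$, the lowest $n-k$ scores have total mass at most $\frac12e^{-d}$. The mass of $r_{(k)}$ falls short of $1$ by at least $\frac12e^{-d}$. So the total mass there is at most $k$. Together with the symmetric argument, this gives

$$
|b-c|\le\ln n. \tag{10}
$$

Start from the window $[c-\ln n,c+\ln n]$ and its trivial summary. Throughout this window, the slope of the total mass has absolute value at least $1/M$, where $M=2ne^{d}$. The term of $r_{(k)}$ alone gives this bound.

**Evaluating the budget.** In the coordinates of a node, put $\Psi(\theta)=\sum_i\sigma(\zeta_i-\theta)$, and let $\mu$ now be the coordinate of $b$. Because $\sigma(-u)=1-\sigma(u)$, we have $\Psi(\mu)=k'$, where $k'$ is $k$ or $n-k$ according to the direction.

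Each node receives $\Psi(0)$ and $\Psi'(0)$ along with its summary. At the root these are computed directly. The derivative $\Psi'$ is Lipschitz, and $\Psi''=\Psi-C$ almost everywhere. Hence

$$
\Psi(\theta)=\Psi(0)\cosh\theta+\Psi'(0)\sinh\theta-\int_0^\theta\sinh(\theta-s)\,C(s)\,ds,
$$

$$
\Psi'(\theta)=\Psi(0)\sinh\theta+\Psi'(0)\cosh\theta-\int_0^\theta\cosh(\theta-s)\,C(s)\,ds.
$$

Since $\gamma\le2\ln n$, both kernels are bounded by $n^2$. By (6), a node of size $N$ can evaluate $\Psi$ and $\Psi'$ at any point of its window with $\mathcal O(N)$ gates.

**The bracket.** Compute the pivots of (7), and put $D_i=M(\Psi(q_i)-k')$. Both $b$ and the pivots lie in the initial window. So $D_i$ has the sign of $\mu-q_i$, and $|D_i|\ge|\mu-q_i|$. Define

$$
a_L=\operatorname{clip}\Big(\max_i\big(q_i+\min(D_i,0)\big),0,\gamma\Big),\qquad
a_R=\operatorname{clip}\Big(\min_i\big(q_i+\max(D_i,0)\big),0,\gamma\Big).
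$$

Every term of the maximum is at most $\mu$, and every term of the minimum is at least $\mu$. Thus $a_L\le\bar\mu\le a_R$. A pivot $q_i\le\mu$ satisfies $q_i\le a_L$, and a pivot $q_i\ge\mu$ satisfies $q_i\ge a_R$. So $(a_L,a_R)$ contains no pivot, and hence at most $16N/R$ scores.

This replaces Lemma 1 at the same cost, and the recursion of Section 4.4 applies. The two children receive the initial values $(\Psi(a_L),\Psi'(a_L))$ and $(n-\Psi(a_R),\Psi'(a_R))$.

**The leaves.** At a leaf, $C$ equals a constant $m$ on $[a_L,a_R)$. Put

$$
E=\operatorname{clip}\big(\Psi(a_L)-k',\ 0,\ \Psi(a_L)-\Psi(a_R)\big),\qquad s=-\Psi'(a_L)>0 .
$$

Then $\Psi(\bar\mu)=\Psi(a_L)-E$. On the bracket,

$$
\Psi(a_L+\theta)-\Psi(a_L)=(\Psi(a_L)-m)(\cosh\theta-1)-s\sinh\theta .
$$

Substituting $x=\tanh(\theta/2)$ and $Q=2\Psi(a_L)-2m-E$ gives

$$
(1-x^2)\big(\Psi(a_L+\theta)-\Psi(\bar\mu)\big)=Qx^2-2sx+E .
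$$

Differentiating at the root shows that $s-Qx=-\Psi'(\bar\mu)>0$. Therefore $s^2-QE=(s-Qx)^2>0$, and

$$
x=\frac{E}{s+\sqrt{s^2-QE}},\qquad \bar\mu=a_L+\ln\frac{1+x}{1-x}.
$$

The integer $m$ enters only through the product $mE$. We have $m(a_R-a_L)$ from (6), and $0\le E\le n(a_R-a_L)$. So (3) computes $mE$. If $a_L=a_R$, then $E=x=0$ and the formula is still correct.

**Mask and backward pass.** The root gives $b=c-\ln n+\bar\mu$. The identity

$$
\sigma(u)=\tfrac12\big(1+e^{\min(u,0)}-e^{-\max(u,0)}\big)
$$

and formula (2) give $p$ and the vector–Jacobian product with $\mathcal O(n)$ further gates. Every reciprocal, logarithm and square root has a strictly positive argument, so every wire is locally Lipschitz. ∎

## E Proof of the Pooling Lower Bound

The formulas $\phi_j$ are definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). We use two standard consequences (van den Dries, 1998):

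- In a definable family of sets, the number of connected components is uniformly bounded.
- In a definable family of functions of one variable, each member is $C^1$ outside a uniformly bounded number of points.

The first step shows that a few scores can hide all the others from a fixed collection of sums.

**Lemma 4.** *Fix $n$ and a definable family of maps $\Phi:\mathbb R\to\mathbb R^j$. There is $c>0$ with the following property. For every member $\Phi$, every bounded interval $I$ and every $n'\le n$, there are an interval $I'\subseteq I$ with $|I'|\ge c|I|$ and a vector $\Sigma$ such that any $x_1,\dots,x_{n'}\in I'$ admit $y_1,\dots,y_j\in I$ with*

$$
\sum_i\Phi(x_i)+\sum_l\Phi(y_l)=\Sigma .
$$

*Proof.* Constants below depend only on the family and on $n$. Shrinking $I$ by a constant factor, assume that it is compact and that $\Phi$ is $C^1$ on it. Let $d\le j$ be the affine dimension of $\Phi(I)$. The case $d=0$ is trivial.

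Use a simplex of maximal volume with vertices in $\Phi(I)$ as an affine coordinate system. Then

$$
0,e_1,\dots,e_d\in\Phi(I)\subseteq[-1,1]^d .
$$

The normalized maps still belong to one definable family.

Let $T(y)=\sum_{l\le d}\Phi(y_l)$. Integrate its Jacobian determinant, with each $y_l$ running from a preimage of $0$ to a preimage of $e_l$. By multilinearity the result is $1$, so $\int_{I^d}|\det T'|\ge1$. Regular points of a fibre of $T$ are isolated, so their number is uniformly bounded. By the area formula, $T(I^d)$ has volume at least a positive constant.

Next we find a cube inside $T(I^d)$. For each coordinate direction in turn, delete the points whose centred segment of radius $\varepsilon$ in that direction is not contained in the current set. All these sets lie in definable families, so each meets every line in a bounded number of intervals. Each deletion therefore loses volume $\mathcal O(\varepsilon)$. For a constant $\varepsilon>0$ some point $z$ survives, and then $z+[-\varepsilon,\varepsilon]^d\subseteq T(I^d)$.

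Each coordinate of $\Phi$ has boundedly many intervals of monotonicity, so the total variation of $\Phi$ is bounded. Cut $I$ into sufficiently many equal parts. On one part $I'$ the variation is at most $\varepsilon/n$.

Fix $x_0\in I'$. For any $x_i\in I'$, the point $z-\sum_i(\Phi(x_i)-\Phi(x_0))$ lies in the cube, so it equals $T(y)$ for some $y\in I^d$. Keeping the other $j-d$ points fixed completes the proof. ∎

*Proof of Theorem 3.* Put $m_j=j(j+1)/2$, and suppose that $m_J<\min(k,n-k)$. Start with an interval $I_0$ of length $L$. We construct values $s_1,\dots,s_j$ and an interval $I_j$ of length at least $c_jL$, with $c_j>0$ independent of $L$, such that:

> Any $n-m_j$ scores in $I_j$ can be completed by $m_j$ further scores to an input whose first $j$ sums are $s_1,\dots,s_j$.

This is trivial for $j=0$. Given it for $j$, substitute the fixed values $s_1,\dots,s_j$ into $\Phi=(\phi_1,\dots,\phi_{j+1})$. Apply Lemma 4 on $I_j$ with $n'=n-m_{j+1}$, obtaining $I_{j+1}$ and $\Sigma$.

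Any $n'$ scores in $I_{j+1}$ extend to $n-m_j$ scores in $I_j$ with $\Phi$-sum $\Sigma$. Take one such list and complete it using the induction hypothesis. By induction on the passes, the same completion gives the values $s_1,\dots,s_j$ for every list with $\Phi$-sum $\Sigma$. It then also gives them a common value $s_{j+1}$. This completes the construction.

Choose $L$ so large that $|I_J|>2\Delta$, and let $r_1$ be the midpoint of $I_J$. Form two inputs by putting $n-m_J-1$ further scores at the left end, or at the right end, of $I_J$, and then completing each list.

In the first input, at most $m_J+1\le k$ scores exceed $r_1-\Delta$, so $p_1>\frac12$. In the second, at least $n-m_J-1\ge k$ scores exceed $r_1+\Delta$, so $p_1<\frac12$. Both inputs give $p_1=\psi(r_1;s_1,\dots,s_J)$, a contradiction. ∎
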